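\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{namedassumption}[2][]
{\par\medskip\noindent\textbf{Assumption [#2]}#1\textbf{.}\ }{\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}

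\title{Invariant Measures as Confidence Distributions:\\
The Second-Order Cost of Simultaneous Probability Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when one data-dependent probability measure can give second-order
accurate confidence limits for several functionals at once, uniformly in the
confidence level, and what this costs. The model is smooth, i.i.d.\ and of
fixed dimension. The measure may be randomized and is arbitrary, apart from a
Bernstein--von Mises property with moments.

The answer depends on one geometric quantity $\rho$: the uniform distance from
the Fisher--Rao mean curvatures of the level sets to linear functions of their
unit normals. For a family of functionals of constant rank, simultaneous
matching raises the local maximum of the quadratic confidence risk at least as
much as discarding $(2\rho+o(1))\sqrt n$ observations. Under Cram\'er's
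condition this constant is sharp, both for finite families with pairwise
independent gradients and for the family of all linear functionals.

For families of constant rank and under Cram\'er's condition, matching has no
second-order cost exactly when a linear system for a vector field is solvable.
The Langevin diffusion with this additional drift then achieves it, provided
its invariant measure is localized, even if no matching prior exists. In
dimension at least two, no measure in our class matches all smooth functionals.
Under Cram\'er's condition, a geodesic reflection of the Jeffreys posterior
nevertheless gives second-order accurate limits for every smooth functional
with nonvanishing gradient, without resampling.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be independent observations from a smooth model
$\{P_\theta:\theta\in\Theta\}$, $\Theta\subset\R^p$. Write $\ell_n$ for the log
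likelihood and put $a_n=n^{-1/2}$. Gradients, divergences, inner products and
the volume measure refer to the Fisher metric $g$. For a smooth real functional
$\gamma$ with nonzero gradient, set
\[
 \nu_\gamma:=\frac{\nabla\gamma}{|\nabla\gamma|},\qquad
 \kappa_\gamma:=\dv\nu_\gamma .
\]
These are the unit normal and the mean curvature of the level sets of $\gamma$.

A data-dependent probability measure $\mu_n$ on $\Theta$ proposes an upper
confidence limit for every functional, namely the $\alpha$-quantile
$q_n^\gamma(\alpha)$ of $\gamma$ under $\mu_n$. Suppose that $\mu_n$ is the
posterior for a prior with density $\pi$ relative to $\vol$. The classical
expansion \cite{WP,Peers,DG} then reads
\[
 P_\theta\{\gamma(\theta)\le q_n^\gamma(\alpha)\}
 =\alpha+a_n\phi(z_\alpha)
 \{\kappa_\gamma+\ip{\nabla\log\pi,\nu_\gamma}\}(\theta)+o(a_n),
 \qquad z_\alpha=\Phi^{-1}(\alpha).
\]
One prior is therefore probability matching for a family $\cF$ of functionals
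when $V=\nabla\log\pi$ solves
\begin{equation}\label{eq:system}
 \kappa_\gamma+\ip{V,\nu_\gamma}=0,\qquad\gamma\in\cF .
\end{equation}
This can fail in two ways. The system may have solutions, none of which is a
gradient. Or it may have no solution at all, as is typical when there are more
than $p$ functionals.

Yano \cite{Yano} met an obstacle of the first kind in bias reduction. His remedy
is to replace the posterior by the invariant measure $\mu_n^V$ of
\begin{equation}\label{eq:diffusion}
 \dd\vartheta_t=\tfrac12(\nabla\ell_n+V)(\vartheta_t)\,\dd t
 +\dd B_t-\mathbf n(\vartheta_t)\,\dd K_t ,
\end{equation}
where $B$ is $g$-Brownian motion, the last term is normal reflection at
$\partial\Theta$, and $V$ need not be a gradient. This raises a broader
question. Once we give up priors, what can a probability measure on the
parameter space achieve? Could a bootstrap distribution, a fiducial
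distribution, or some other construction overcome the second obstacle too?

We study this question for all measures, randomized or not, that satisfy the
Bernstein--von Mises theorem with moments. We call them regular. We say that
$\mu_n$ matches $\gamma$ if its coverage error is $O(n^{-1/2-\epsilon})$ for some
$\epsilon>0$, uniformly in $\alpha$ and $\theta$. Precision is measured by the
quadratic confidence risk \cite{SH}, which we write as
\begin{equation}\label{eq:excess}
 \E_\theta\int\{\gamma(\vartheta)-\gamma(\theta)\}^2\mu_n(\dd\vartheta)
 =a_n^2|\nabla\gamma(\theta)|^2\{2+a_n\cE_{n,\theta}(\gamma)\}.
\end{equation}
The excess risk $\cE_{n,\theta}(\gamma)$ tends to zero for posteriors with smooth
positive priors. Define
\begin{equation}\label{eq:rho}
 \rho_\cF(\theta):=\inf_{v\in T_\theta\Theta}\ \sup_{\gamma\in\cF}\
 |\kappa_\gamma(\theta)+\ip{v,\nu_\gamma(\theta)}| .
\end{equation}

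Our main result is Theorem~\ref{thm:cost}. Suppose that the gradients of $\cF$
span a space of constant dimension. Then every regular measure that matches
$\cF$ has asymptotic local maximum excess risk at least $4\rho_\cF$. By
\eqref{eq:excess}, this is the effect of discarding $2\rho_\cF\sqrt n$
observations. Under Cram\'er's condition, randomized measures come arbitrarily
close to the bound when $\cF$ is finite with pairwise independent gradients, and
when $\cF$ consists of all linear functionals. In these cases the second
obstacle can be overcome, at a cost that we determine exactly.

For families of constant rank, and under Cram\'er's condition, it follows that
matching is free exactly when \eqref{eq:system} is solvable. We show that
$\mu_n^V$ then achieves it, provided it is localized. Under these conditions the
diffusions \eqref{eq:diffusion} form a complete class: they can match every
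family that any regular measure can match without second-order loss.
Posteriors do not have this property.

For $p\ge2$, we also prove that no regular measure matches all smooth
functionals. If the limits are not required to be quantiles of one measure, the
difficulty disappears. Under Cram\'er's condition, a correction obtained by
reflecting the Jeffreys posterior is second-order accurate for every functional
with nonzero gradient and has no excess risk. This is a counterpart for
confidence limits of the universal bias correction in \cite{Yano}.

We now place these results in the literature. Simultaneous matching by priors
was studied by Peers \cite{Peers} and Datta \cite{Datta}; see \cite{DM}.
Data-dependent priors aimed at a parameter of interest appear in
\cite{Sweeting,FRMY}, and the sufficiency of \eqref{eq:system} in
Corollary~\ref{cor:complete} is in their spirit. Confidence distributions are
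developed in \cite{SH,SH2}. Joint ones that serve all linear functionals were
introduced by Singh, Xie and Strawderman \cite{SXS}. The failure of posterior
and fiducial marginals for curved functionals is known from Stein \cite{Stein}
and Fraser \cite{Fraser}. The false confidence theorem \cite{BMF} is a
qualitative warning about general additive measures. We know of no earlier
second-order bound on the cost of joint matching that applies to arbitrary
regular measures, and of no construction attaining such a bound.

The constant $4$ has a simple source. For $s=\pm1$, the function $t^2-4st$ is
convex as a function of $\Phi(t)$, and $4$ is the largest coefficient for which
this holds. Jensen's inequality then bounds the bias of a confidence
distribution by its excess risk. A Jensen argument of the same kind underlies
Meng's bound for posterior predictive $p$-values \cite{Meng}. The use of
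auxiliary priors for frequentist calculations follows Bickel and Ghosh
\cite{BG}. We use a different prior for each functional, chosen so that the
unknown biases cancel.

Sections~\ref{sec:setup} and~\ref{sec:geometry} give the definitions and
assumptions. Section~\ref{sec:cost} states the main results,
Section~\ref{sec:universal} treats the family of all functionals, and
Section~\ref{sec:gamma} works out the gamma model. Sections~\ref{sec:proof}
and~\ref{sec:remaining} contain the proofs. Appendix~\ref{app:loc} gives a
criterion for localization.

\section{Statistical Setup}\label{sec:setup}

\subsection{Experiment and data-dependent measures}

Let $\Theta\subset\R^p$ be compact and convex, with nonempty interior and smooth
boundary. Each $P_\theta$ has a positive density $p_\theta$ with respect to a
fixed measure. Let $\widehat\theta_n$ be a maximum likelihood estimator, and let
$J_n\propto e^{\ell_n}\vol$ be the Jeffreys posterior. Fix an open set $U$ with
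$\overline U\subset\Theta^\circ$. The true parameter $\theta$ ranges over $U$. A
\emph{functional} is a function $\gamma\in C^\infty(\Theta)$ with
$\dd\gamma\ne0$ on $\overline U$.

A \emph{data-dependent measure} $\mu_n$ is a probability measure on $\Theta$ that
depends measurably on the sample and on an independent auxiliary variable whose
law is free of $\theta$. The symbols $P_\theta$ and $\E_\theta$ include this
variable and, when needed, a draw $\vartheta$ from $\mu_n$. Put
\[
 q_n^\gamma(\alpha):=\inf\{c:\mu_n(\gamma\le c)\ge\alpha\},\qquad 0<\alpha<1 .
\]

\subsection{Regularity and matching}

\begin{definition}\label{def:regular}
The sequence $\mu_n$ is \emph{regular} if, for every polynomial $f$ on $\R^p$,
\[
 \sup_{\theta\in U}\E_\theta\left|
 \int f\bigl(a_n^{-1}(\vartheta-\theta)-a_n\nabla\ell_n(\theta)\bigr)\,
 \mu_n(\dd\vartheta)-\int f\,\dd N(0,g(\theta)^{-1})\right|\longrightarrow0 .
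\]
\end{definition}

No rate is required, and $\mu_n$ need not have a density or a higher-order
expansion. By Jensen's inequality and interpolation, the convergence also holds
in every $L^r$, $r<\infty$. All moments of $a_n^{-1}(\vartheta-\theta)$ are
bounded.

\begin{definition}
The sequence $\mu_n$ \emph{matches} $\gamma$ if its coverage error
\[
 \sup_{\theta\in U}\ \sup_{0<\alpha<1}
 \bigl|P_\theta\{\gamma(\theta)\le q_n^\gamma(\alpha)\}-\alpha\bigr|
\]
is $O(n^{-1/2-\epsilon})$ for some $\epsilon>0$. Its \emph{excess risk}
$\cE_{n,\theta}(\gamma)$ is defined by \eqref{eq:excess}.
\end{definition}

\section{Geometry and Assumptions}\label{sec:geometry}

\subsection{Notation}

An event holds \emph{with overwhelming probability} if its complement has
probability $O(n^{-L})$ for every $L$, uniformly in $\theta\in U$. We write
$W_n=O_*(r_n)$ if, for every $\epsilon>0$, we have $|W_n|\le n^\epsilon r_n$ with
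overwhelming probability. If $W_n$ depends on a further variable, the bound is
for the supremum over its stated range. If $W_n=O_*(n^{-c})$ and $\E W_n^2$ grows
at most polynomially, then $\E|W_n|=O(n^{-c+\epsilon})$. We use this without
comment. A quantity is \emph{negligible} if it is $O_*(n^{-L})$ for every $L$.

The standard normal densities on $\R$ and $\R^p$ are $\phi$ and $\phi_p$. We
write $N$ for a standard normal variable and $H_k$ for the monic Hermite
polynomials orthogonal under its law.

\subsection{Geometry of level sets}

With $\nabla^2$ the Riemannian Hessian and $\Delta$ the Laplace--Beltrami
operator,
\begin{equation}\label{eq:kappa}
 |\nabla\gamma|\,\kappa_\gamma=\Delta\gamma-\nabla^2\gamma[\nu_\gamma,\nu_\gamma].
\end{equation}
Composing $\gamma$ with an increasing diffeomorphism changes neither
$\nu_\gamma$, nor $\kappa_\gamma$, nor the coverage of the quantiles. Let $\Gamma$
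denote the Christoffel symbols of $g$ in the standard coordinates. If $\gamma$
is linear, then $\nabla^2\gamma=-\dd\gamma[\Gamma]$, and so
\begin{equation}\label{eq:linear}
 \kappa_\gamma=\ip{\Gamma[\nu_\gamma,\nu_\gamma],\nu_\gamma}
 -\ip{\Gamma[g^{-1}],\nu_\gamma}.
\end{equation}
The \emph{rank} of a nonempty family $\cF$ at $\theta$ is the dimension of the
span of $\{\nu_\gamma(\theta):\gamma\in\cF\}$.

\subsection{Assumptions}

\begin{namedassumption}{A1}
The model is identifiable, $\theta\mapsto\log p_\theta(x)$ is smooth, and $g$ is
positive definite on $\Theta$. For all $k\ge1$ and $r<\infty$,
\[
 \sup_{\theta\in\Theta}\E_\theta\sup_{\vartheta\in\Theta}
 |\partial^k\log p_\vartheta(X_1)|^r<\infty .
\]
\end{namedassumption}

This permits differentiation under the integral sign. In particular, $g$ is
smooth and the Bartlett identities hold. The next assumption is Cram\'er's
condition. The lower bounds do not use it.

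\begin{namedassumption}{A2}
For every $c>0$,
$\ \sup_{\theta\in U}\sup_{|t|\ge c}
|\E_\theta\exp\{\mathrm i\,t\cdot\partial\log p_\theta(X_1)\}|<1$.
\end{namedassumption}

For a smooth vector field $V$, the process \eqref{eq:diffusion} has generator
$L_n=\frac12\{\Delta+\nabla\ell_n+V\}$ with Neumann boundary condition. Its
invariant measure $\mu_n^V$ is unique and has a smooth positive density. The
following condition is used only in statements about $\mu_n^V$. It is a
fixed-radius, uniform version of the localization assumed in \cite{Yano}.

\begin{namedassumption}[$(V)$]{A3}
For every $r>0$, the mass $\mu_n^V(|\vartheta-\theta|>r)$ is negligible.
\end{namedassumption}

By Appendix~\ref{app:loc}, it holds for every $V$ in a full exponential family
parametrized by its mean.

\section{The Second-Order Cost of Matching}\label{sec:cost}

\begin{theorem}\label{thm:cost}
Suppose Assumption [A1] holds, and let $\cF$ be a family of functionals.
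\begin{enumerate}[label=(\roman*)]
\item Suppose that $\cF$ has constant rank near $\theta_0\in U$. If $\mu_n$ is
regular and matches every $\gamma\in\cF$, then for every neighborhood
$O\subset U$ of $\theta_0$,
\[
 \liminf_{n\to\infty}\ \sup_{\theta\in O}\ \sup_{\gamma\in\cF}
 \cE_{n,\theta}(\gamma)\ \ge\ 4\rho_\cF(\theta_0).
\]
\item Suppose that Assumption [A2] also holds. Let $\cF$ be either a finite
family whose gradients are pairwise linearly independent at each point of
$\overline U$, or the family of all nonzero linear functions. Let
$e\in C^\infty(\Theta)$ satisfy $e>4\rho_\cF$ on $\overline U$. Then there is a
regular randomized sequence $\mu_n$ whose coverage error is
$O(n^{-3/4+\epsilon})$ for every $\gamma\in\cF$ and $\epsilon>0$, and for which
\[
 \sup_{\theta\in U}\ \sup_{\gamma\in\cF}
 |\cE_{n,\theta}(\gamma)-e(\theta)|\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

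In part (ii), $\rho_\cF$ is upper semicontinuous, so $e(\theta_0)$ can be taken
arbitrarily close to $4\rho_\cF(\theta_0)$. The constant in part (i) is therefore
sharp for these families.

\subsection{Completeness of invariant measures}

\begin{theorem}\label{thm:diffusion}
Under Assumptions [A1], [A2] and [A3]$(V)$, the sequence $\mu_n^V$ is regular.
For every functional $\gamma$ and every $\epsilon>0$, uniformly in $\theta\in U$
and $0<\alpha<1$,
\begin{align*}
 P_\theta\{\gamma(\theta)\le q_n^\gamma(\alpha)\}
 &=\alpha+a_n\phi(z_\alpha)\{\kappa_\gamma+\ip{V,\nu_\gamma}\}(\theta)
 +O(n^{-1+\epsilon}),\\
 \cE_{n,\theta}(\gamma)&=O(n^{-1/2+\epsilon}).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:complete}
Suppose Assumptions [A1] and [A2] hold. Let $\cF$ be a finite or infinite family
of constant rank on $\overline U$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
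\item Some regular sequence matches every $\gamma\in\cF$ and satisfies
$\sup_{\theta\in U}|\cE_{n,\theta}(\gamma)|\to0$ for every $\gamma\in\cF$.
\item Some smooth vector field $V$ on $\Theta$ solves \eqref{eq:system} on $U$.
\end{enumerate}
If $V$ is as in (b) and Assumption [A3]$(V)$ holds, then $\mu_n^V$ has the
properties in (a).
\end{corollary}

\begin{remark}
The lower bound uses accuracy that is uniform over all levels $\alpha$. We make
no such claim for measures that are accurate only on a fixed compact set of
levels. The constant $4$ is specific to quadratic confidence risk.
\end{remark}

\subsection{Examples}

\subsubsection{Two normal means and their product}

Let $P_\theta=N(\theta,I_2)$ and $\cF=\{\theta_1,\theta_2,\theta_1\theta_2\}$, with
$\theta_1\theta_2\ne0$ on $\overline U$. Put $r=|\theta|$. The three curvatures are
$0$, $0$ and $-2\theta_1\theta_2/r^3$. The only linear relation among the normals
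is $r\nu_3=\theta_2\nu_1+\theta_1\nu_2$. Hence, by the duality formula
\eqref{eq:dual} below,
\[
 \rho_\cF(\theta)=\frac{2|\theta_1\theta_2|}{r^2(r+|\theta_1|+|\theta_2|)}>0 .
\]
Any two of these functionals can be matched for free. Matching all three costs
$2\rho_\cF\sqrt n$ observations.

\subsubsection{Linear functionals in exponential families}

Let $p\ge2$, let $U$ be connected, and let
$p_\theta=\exp\{\theta\cdot T-\psi(\theta)\}$ satisfy [A1] and [A2]. Then
$g=\partial^2\psi$ and $\ip{\Gamma[v,v],v}=\frac12\partial^3\psi[v,v,v]$. Take for
$\cF$ all nonzero linear functions, so that every unit vector is a normal. By
\eqref{eq:linear}, the system \eqref{eq:system} is solvable exactly when the
$g$-trace-free part of $\partial^3\psi$ vanishes on $U$.

Up to a nonzero factor, this trace-free part is the Pick form of the graph of
$\psi$. The Maschke--Pick--Berwald theorem states that a connected nondegenerate
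hypersurface of dimension at least two has zero Pick form if and only if it lies
on a quadric \cite[Chapter~II]{NS}. Consequently, \emph{a regular measure can
match all linear functionals of the canonical parameter without excess risk if
and only if the graph of $\psi$ over $U$ lies on a quadric}. The normal location
family passes this test. The normal family with unknown mean and variance does
not, since its cumulant function is not algebraic.

\section{Universal Confidence Correction}\label{sec:universal}

Theorem~\ref{thm:cost}(ii) excludes finite families with tangent level sets.
Some restriction of this kind is necessary.

\begin{theorem}\label{thm:tangent}
Suppose Assumption [A1] holds. Let $\gamma_1,\gamma_2$ be functionals with
$\nu_{\gamma_1}(\theta_0)=\nu_{\gamma_2}(\theta_0)$ and
$\kappa_{\gamma_1}(\theta_0)\ne\kappa_{\gamma_2}(\theta_0)$ at some $\theta_0\in U$.
Then no regular sequence has coverage error $o(a_n)$ for both.
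\end{theorem}

For $p\ge2$, the functionals $\theta_1$ and $\theta_1+(\theta_2-\theta_{0,2})^2$
form such a pair in every model. So no regular measure matches all functionals.
One measure can still be used to compute accurate limits for all of them.

Let $R_n(\vartheta)=\exp_{\widehat\theta_n}(-\log_{\widehat\theta_n}\vartheta)$ be
the geodesic reflection through $\widehat\theta_n$. We use this formula when
$\widehat\theta_n$ is within a small fixed distance of $\overline U$ and
$\vartheta$ is within a small fixed distance of $\widehat\theta_n$. Otherwise we
put $R_n(\vartheta)=\vartheta$. With all quantiles taken under $J_n$, define
\begin{equation}\label{eq:reflect}
 \check\gamma:=2\gamma(\widehat\theta_n)-\gamma\circ R_n,\qquad
 \widetilde q_n^{\,\gamma}(\alpha)
 :=q_n^\gamma(\alpha)+q_n^{\check\gamma}(\tfrac12)-q_n^\gamma(\tfrac12).
\end{equation}

\begin{theorem}\label{thm:reflect}
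Under Assumptions [A1] and [A2], for every functional $\gamma$ and every
$\epsilon>0$, uniformly in $\theta\in U$ and $0<\alpha<1$,
\begin{align*}
 P_\theta\{\gamma(\theta)\le\widetilde q_n^{\,\gamma}(\alpha)\}
 &=\alpha+O(n^{-1+\epsilon}),\\
 \E_\theta\int_0^1\{\widetilde q_n^{\,\gamma}(\alpha)-\gamma(\theta)\}^2\dd\alpha
 &=a_n^2|\nabla\gamma(\theta)|^2\{2+O(n^{-1+\epsilon})\}.
\end{align*}
\end{theorem}

The posterior and its reflection do not depend on $\gamma$, and no derivative of
$\gamma$ is evaluated. Other second-order methods for general functionals are
well known, such as the ABC limits \cite{DE}. The fact that curvature moves
posterior probabilities and $p$-values in opposite directions is explained in
\cite{ET,Fraser}. Formula \eqref{eq:reflect} makes the corresponding correction
from the Jeffreys posterior and the metric alone.

\section{Gamma Model}\label{sec:gamma}

Consider the gamma model with shape $s$ and scale $b$, which is the numerical
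example of \cite{Yano}. Take $\Theta$ to be a compact convex smooth domain in
the mean parameter $(\E\log X,\E X)$. Then [A1] and [A3] hold. So does [A2],
because the sum of two copies of $(\log X,X)$ has a density that depends
continuously on $\theta$ in $L^1$.

We compute in the coordinates $(s,\log b)$. Let $\psi_k$ be the polygamma
functions at $s$, and put $\delta=s\psi_1-1$. Then
$g=\left(\begin{smallmatrix}\psi_1&1\\1&s\end{smallmatrix}\right)$ and
$\det g=\delta$. For the shape, the scale and the mean $sb$, respectively,
\begin{align*}
 \nu_1&=\frac{(s,-1)}{\sqrt{s\delta}},&
 \nu_2&=\frac{(-1,\psi_1)}{\sqrt{\psi_1\delta}},&
 \nu_3&=\frac{(0,1)}{\sqrt s},\\
 \kappa_1&=\frac1{2\sqrt{s\delta}},&
 \kappa_2&=\frac{\psi_2}{2\psi_1^{3/2}\sqrt\delta},&
 \kappa_3&=0 .
\end{align*}

For shape and scale, the unique solution of \eqref{eq:system} is
\[
 gV=\frac{v-1/2}{s}\,\dd s+v\,\dd\log b,\qquad
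 v=v(s)=-\frac{\delta'}{2\psi_1\delta}.
\]
The function $v$ is analytic, with limit $0$ as $s\to0$ and limit $1/2$ as
$s\to\infty$. It is thus not constant on any interval, and $gV$ is not closed on
any open set. No smooth positive prior matches shape and scale together. The
invariant measure $\mu_n^V$ matches both, with no excess risk.

Now add the mean. The normals satisfy
$\nu_1+\sqrt{s\psi_1}\,\nu_2-\sqrt\delta\,\nu_3=0$, and therefore
\[
 \rho_\cF=\frac{|\delta'|}
 {2\psi_1\sqrt{s\delta}\,\bigl(1+\sqrt{s\psi_1}+\sqrt\delta\bigr)} .
\]
This is positive, since
$s\psi_1(s)=\int_0^\infty e^{-t}\,\frac{t/s}{1-e^{-t/s}}\,\dd t$ has negative
derivative. Matching shape, scale and mean with one regular measure is possible,
and it costs $2\rho_\cF\sqrt n$ observations.

\section{Proof of Theorem~\ref{thm:cost}}\label{sec:proof}

In the proofs we write $a=a_n$. Estimates are uniform in $\theta\in U$. They are
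also uniform over linear functionals, which form a compact set after
normalization.

\subsection{Local expansion of posteriors}

This subsection records classical expansions in the form that we need. Fix
$\gamma$ and $\theta$, and put $\sigma=|\nabla\gamma(\theta)|$. The \emph{adapted
chart} has $x^1=(\gamma-\gamma(\theta))/\sigma$. Its other coordinates are affine
functions vanishing at $\theta$, chosen so that $\dd x^1,\dots,\dd x^p$ are
orthonormal at $\theta$. Thus $g=I$ and $\partial_1=\nu_\gamma$ at $\theta$. With
$l=\log p_\theta(X_1)$ and all derivatives taken at $\theta$ in this chart, set
\[
 \zeta=a\,\partial\ell_n,\qquad \Xi=a(\partial^2\ell_n+nI),\qquad
 t_{ijk}=\E_\theta\,\partial_{ijk}l,\qquad
 m_{ij,k}=\E_\theta[\partial_{ij}l\,\partial_kl].
\]
The variables $\zeta$ and $\Xi$ are centered and have bounded moments of all
orders. The Bartlett identities give
\begin{equation}\label{eq:bartlett}
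 \partial_kg_{ij}=-t_{ijk}-m_{ij,k},\qquad
 \E_\theta(\partial_1l)^3=-t_{111}-3m_{11,1}.
\end{equation}
Put $u=x/a$ and $y=u-\zeta$. The coordinates $u_1$ and $y_1$ are defined on all
of $\Theta$.

A prior density $\pi$ relative to $\vol$ is \emph{admissible at $\theta$} if it is
bounded, $\pi(\theta)\ge n^{-2}$, and the first two derivatives of $\log\pi$ are
bounded by a fixed power of $\log n$ within distance $n^{-1/3}$ of $\theta$. Let
$\Pi_n$ be its posterior. Put $b=\partial\log(\pi\sqrt{\det g})(\theta)$, and
define
\begin{gather*}
 c_1=b_1+\sum_j\Xi_{1j}\zeta_j+\frac12\sum_{j,k}t_{1jk}\zeta_j\zeta_k
 +\frac12\sum_jt_{1jj},\qquad
 c_2=\frac12\Bigl(\Xi_{11}+\sum_jt_{11j}\zeta_j\Bigr),\\
 c_3=\frac{t_{111}}6,\qquad C(z)=c_1+c_2z+c_3(z^2-1).
\end{gather*}
By \eqref{eq:bartlett},
\begin{equation}\label{eq:meanc}
 \E_\theta c_1=b_1-\sum_j\partial_jg_{1j}
 =\nu_\gamma(\log\pi)+\frac{\Delta\gamma}\sigma,\qquad \E_\theta c_2=0 .
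\end{equation}

\begin{lemma}\label{lem:laplace}
Under [A1], $x(\widehat\theta_n)=a\zeta+O_*(a^2)$. Let $\pi$ be admissible at
$\theta$. With overwhelming probability, $\Pi_n$ has mass at most
$e^{-3\log^2n}$ outside $\{|y|\le3\log n\}$. On this set, $y$ has posterior
density
\begin{equation}\label{eq:density}
 \phi_p(y)\{1+aP(y)+O_*(a^2)\}.
\end{equation}
Here $P$ is a cubic polynomial with $O_*(1)$ coefficients, and the first marginal
of $P\phi_p$ is $(c_1H_1+c_2H_2+c_3H_3)\phi$. Moreover,
\begin{equation}\label{eq:score}
 \Phi^{-1}\bigl(\Pi_n(y_1\le z)\bigr)=z-aC(z)+O_*(a^2),\qquad |z|\le\log n .
\end{equation}
\end{lemma}

\begin{proof}
By the Rosenthal and Sobolev inequalities, $n^{-1}\{\ell_n-\ell_n(\theta)\}$ and
each of its derivatives differ from their expectations by $O_*(a)$, uniformly on
$\Theta$. Choose a small fixed $r>0$. With overwhelming probability,
$-\partial^2\ell_n\ge0.9\,nI$ on $\{|x|\le r\}$. By identifiability, also
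$\ell_n-\ell_n(\theta)\le-cn$ outside this set, for some $c>0$.

The gradient of $u\mapsto\ell_n(au)$ at $u=\zeta$ is $O_*(a)$. Strong concavity
gives the claim on $\widehat\theta_n$. It also gives
$\ell_n(a\zeta+ay)-\ell_n(a\zeta)\le-0.4|y|^2$ for $|y|\ge1$ and $|x|\le r$. The
prior changes ratios of densities by a factor $O(n^2)$ at most, so the tail
bound follows.

For $|y|\le3\log n$, the log posterior density is, up to an additive constant,
\[
 -\tfrac12|y|^2+a\{b\cdot u+\tfrac12\Xi[u,u]+\tfrac16t[u,u,u]\}+O_*(a^2).
\]
Substitute $u=\zeta+y$, exponentiate and normalize. This gives
\eqref{eq:density}, where $P$ is the expression in braces minus its Gaussian
mean. Integrating out $y_2,\dots,y_p$ gives the stated marginal.

Now integrate \eqref{eq:density} over $\{y_1\le z\}$ if $z\le0$, and over
$\{y_1>z\}$ if $z>0$. The Gaussian mass of this half-space is $O(\phi(z))$, and
the omitted tails are $o(a^2\phi(z))$ for $|z|\le\log n$. Thus
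\[
 \Pi_n(y_1\le z)=\Phi(z)-\phi(z)\{aC(z)+O_*(a^2)\}.
\]
Applying $\Phi^{-1}$ proves \eqref{eq:score}.
\end{proof}

We use the following case of the Edgeworth expansion of Bentkus, G\"otze and van
Zwet \cite{BGZ}. Let
\[
 T=n^{-1/2}\sum_if(X_i)+n^{-3/2}\sum_{i<j}k(X_i,X_j),
\]
where $\E f=0$, $\E f^2=1$, and $k$ is symmetric and degenerate. Suppose that $f$
and $k$ have fourth moments and that $f(X_1)$ satisfies Cram\'er's condition.
Then, uniformly in $z$,
\begin{equation}\label{eq:BGZ}
 P(T\le z)=\Phi(z)-\tfrac16a\,k_3\,(z^2-1)\phi(z)+O(n^{-1}),
\end{equation}
where $k_3=\E f^3+3\E[f(X_1)f(X_2)k(X_1,X_2)]$. The constant depends only on the
moment bounds and the Cram\'er bound.

\begin{lemma}\label{lem:WP}
Suppose [A1] and [A2] hold. Let $\pi$ be smooth and positive. It may depend on
$\theta$, provided $\log\pi$ is bounded in $C^2$. Put
$Z_n=-\zeta_1-aC(-\zeta_1)$. Then
\begin{align}
 \Pi_n(\gamma\le\gamma(\theta))&=\Phi(Z_n)+O_*(a^2),\label{eq:rank}\\
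 P_\theta(Z_n\le z)&=\Phi\bigl(z+a\{\kappa_\gamma+\nu_\gamma(\log\pi)\}\bigr)
 +O(n^{-1+\epsilon})\quad\text{uniformly in }z,\label{eq:lawZ}\\
 \E_\theta\Pi_n(u_1^2)&=2+O(n^{-1+\epsilon}).\label{eq:postrisk}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{eq:rank} follows by integrating \eqref{eq:density}, since
$\zeta_1=O_*(1)$.

Write $-Z_n=\zeta_1+aQ$. The variable $Q=c_1-c_2\zeta_1+c_3(\zeta_1^2-1)$ is a
constant plus a quadratic form $Q_2$ in $(\zeta,\Xi)$. Replace the diagonal terms
of the corresponding double sum by their mean. This shows that
$-Z_n=T+a\E_\theta Q+O_*(a^2)$, with $T$ as in \eqref{eq:BGZ} and
$f=\partial_1l$. Here $k_3=\E_\theta(\partial_1l)^3+6Q_2$, where $Q_2$ is evaluated
at $\zeta_j=\delta_{j1}$ and $\Xi_{ij}=m_{ij,1}$. That value of $Q_2$ is
$\frac12m_{11,1}+\frac16t_{111}$, so $k_3=0$ by \eqref{eq:bartlett}. Also,
\[
 \E_\theta Q=b_1-\sum_j\partial_jg_{1j}+\tfrac12\partial_1g_{11}
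 =b_1+\sum_j\partial_j\Bigl(\frac{g^{1j}}{\sqrt{g^{11}}}\Bigr)
 =\kappa_\gamma+\nu_\gamma(\log\pi).
\]
This proves \eqref{eq:lawZ}.

Finally, $\Pi_n(u_1^2)=\zeta_1^2+1+2a(\zeta_1c_1+c_2)+O_*(a^2)$. Third moments of
centered normalized sums are $O(a)$, so $\E_\theta[\zeta_1c_1]=O(a)$. Together
with $\E_\theta c_2=0$, this gives \eqref{eq:postrisk}.
\end{proof}

To pass from distribution functions to quantiles we use
\begin{equation}\label{eq:sandwich}
 \{\mu_n(\gamma\le c)<\alpha\}\subset\{c\le q_n^\gamma(\alpha)\}
 \subset\{\mu_n(\gamma<c)\le\alpha\}.
\end{equation}
Our expansions of $\mu_n(\gamma\le c)$ come from densities, so they hold equally
for $\mu_n(\gamma<c)$.

\subsection{An inequality between bias and excess risk}

Let $\mu_n$ be regular. Define its \emph{effective drift} and its bias for
$\gamma$ by
\[
 V_n(\theta):=a^{-2}\E_\theta(\vartheta-\theta)+\Gamma[g^{-1}](\theta),\qquad
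 \beta_n(\theta):=\E_\theta\mu_n(\gamma)-\gamma(\theta).
\]
The field $V_n$ need not be bounded in $n$, but it does not depend on $\gamma$.
Regularity gives $a^{-2}\E_\theta(\vartheta-\theta)^{\otimes2}\to2g^{-1}$. By
Taylor's formula,
\begin{equation}\label{eq:bias}
 \beta_n=a^2\{\dd\gamma[V_n]+\Delta\gamma+o(1)\},\qquad\beta_n=o(a).
\end{equation}
The first formula has the form of the unit-temperature bias expansion in
\cite{Yano}, with $V_n$ in place of the drift.

A \emph{bump} is a function equal to
$w(\theta)\exp\{-1/(r^2-|\theta-\theta_1|^2)\}$ on a Euclidean ball
$\{|\theta-\theta_1|<r\}$ and to zero elsewhere. We require that the closed ball
lie in $U$ and that $w$ be smooth and positive on it.

\begin{proposition}\label{prop:key}
Suppose [A1] holds, and let $\mu_n$ be regular and match $\gamma$. Then for every
bump $\pi$,
\[
 \int\pi\,\cE_{n,\theta}(\gamma)\,\dd\vol\ \ge\
 4\left|\int\pi\{\kappa_\gamma+\ip{V_n,\nu_\gamma}\}\,\dd\vol\right|-o(1).
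\]
\end{proposition}

\begin{proof}
Normalize $\pi$ to be a probability density, and let $\Pi_n$ be its posterior.
Fix $s\in\{-1,1\}$ and put $f(t)=t^2-4st$. At the point $\Phi(t)$,
\[
 (f\circ\Phi^{-1})''=\frac{f''(t)+tf'(t)}{\phi(t)^2}
 =\frac{2(t-s)^2}{\phi(t)^2}\ge0 .
\]
Let $G$ equal $f\circ\Phi^{-1}$ on $[1/n,1-1/n]$, and continue it to $[0,1]$ along
its tangent lines. Then $G$ is convex and $G\le f\circ\Phi^{-1}$. Mills' ratio
gives
\[
 \|G\|_\infty+\int_0^1|G'|=O(\log n),\qquad\int_0^1G=1+O(n^{-1}\log n).
\]
Let $\vartheta$ be drawn from $\mu_n$, and put
$W=\Pi_n(\gamma\le\gamma(\vartheta))$. We bound $\int\pi\,\E_\theta G(W)\,\dd\vol$
from both sides.

\emph{Lower bound.} Write $\E_\pi$ for expectation when $\theta$ is drawn from
$\pi$. The auxiliary variable does not change the posterior. Hence
\[
 \overline c(\alpha):=\E_\pi\,\Pi_n\bigl(\gamma\le q_n^\gamma(\alpha)\bigr)
 =\int\pi\,P_\theta\{\gamma(\theta)\le q_n^\gamma(\alpha)\}\,\dd\vol .
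\]
This differs from $\alpha$ by at most the coverage error $\eta_n$, which is
$o(a/\log n)$. Given $\mu_n$, the variable $\gamma(\vartheta)$ is distributed as
$q_n^\gamma$ evaluated at a uniform level. Jensen's inequality at each level gives
\begin{equation}\label{eq:jensen}
 \E_\pi G(W)\ge\int_0^1G(\overline c(\alpha))\,\dd\alpha
 \ge\int_0^1G-2\eta_n\int_0^1|G'|=1-o(a).
\end{equation}

\emph{Upper bound.} Fix $\theta$ with $\pi(\theta)\ge n^{-2}$. Its distance from
the boundary of the support is at least a constant times $1/\log n$. Hence $\pi$
is admissible at $\theta$, uniformly over such $\theta$. Put $Y=y_1(\vartheta)$.

If $|Y|\le\log n$, then \eqref{eq:score} gives
$G(W)\le f(Y)-af'(Y)C(Y)+O_*(a^2)$. If $|Y|>\log n$, then
$G(W)\le\|G\|_\infty\le f(Y)$ for large $n$. In both cases,
\[
 G(W)\le f(Y)-af'(Y)C(Y)\mathbf 1\{|Y|\le\log n\}+O_*(a^2).
\]
By regularity, the moments of $Y$ under $\mu_n$ converge in $L^2$ to those of
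$N$. The $L^2$ norms of the $c_j$ are $O(1+|\nabla\log\pi(\theta)|)$. We may
therefore remove the indicator and replace the moments by their limits. Since
$\E_\theta c_2=0$, we get
\begin{equation}\label{eq:upper}
 \E_\theta G(W)\le\E_\theta Y^2-4s(\E_\theta Y-a\E_\theta c_1)
 +o(a)(1+|\nabla\log\pi(\theta)|).
\end{equation}

We have $\E_\theta Y=\beta_n/(a\sigma)$. By \eqref{eq:bias} and \eqref{eq:meanc},
\[
 \E_\theta Y-a\E_\theta c_1=a\{\ip{V_n,\nu_\gamma}-\nu_\gamma(\log\pi)\}+o(a).
\]
Differentiating $\E_\theta\mu_n(\gamma)$ in the direction $\nu_\gamma$ gives
$\E_\theta[u_1\zeta_1]=1+\nu_\gamma(\beta_n)/\sigma$. Hence, exactly,
\[
 \E_\theta Y^2=1+a\,\cE_{n,\theta}(\gamma)-2\nu_\gamma(\beta_n)/\sigma .
\]

Now integrate \eqref{eq:upper} against $\pi$. The set $\{\pi<n^{-2}\}$
contributes $o(a)$ to both sides, because $|\nabla\pi|=O(\sqrt\pi)$. Integration
by parts gives
\[
 \int\frac{\pi\,\nu_\gamma(\beta_n)}{\sigma}\,\dd\vol
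 =-\int\beta_n\dv\Bigl(\frac{\pi\nu_\gamma}\sigma\Bigr)\dd\vol=o(a),\qquad
 -\int\nu_\gamma(\pi)\,\dd\vol=\int\pi\kappa_\gamma\,\dd\vol .
\]
Therefore
\[
 \E_\pi G(W)\le1+a\int\pi\bigl[\cE_{n,\theta}(\gamma)
 -4s\{\kappa_\gamma+\ip{V_n,\nu_\gamma}\}\bigr]\dd\vol+o(a).
\]
Comparing with \eqref{eq:jensen} for both values of $s$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(i)]
If $\rho_\cF(\theta_0)=0$, apply Proposition~\ref{prop:key} to any one
functional. So assume $\rho_\cF(\theta_0)>0$.

Consider the finite subfamilies whose normals span the same space at $\theta_0$
as those of $\cF$. Each has constant rank near $\theta_0$. In \eqref{eq:rho} we
may restrict $v$ to this span, and the sublevel sets for these subfamilies are
then compact. By the finite intersection property, $\rho_\cF(\theta_0)$ is the
supremum of their values of $\rho$. We may thus assume that
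$\cF=\{\gamma_1,\dots,\gamma_m\}$.

Linear programming duality gives
\begin{equation}\label{eq:dual}
 \rho_\cF=\max\Bigl\{\sum_j\lambda_j\kappa_{\gamma_j}:\
 \sum_j\lambda_j\nu_{\gamma_j}=0,\ \sum_j|\lambda_j|\le1\Bigr\}.
\end{equation}
By constant rank, a maximizer at $\theta_0$ extends to smooth functions
$\lambda_j$ with $\sum_j\lambda_j\nu_{\gamma_j}=0$ near $\theta_0$. Every
neighborhood of $\theta_0$ contains a closed ball on which each $\lambda_j$ is
either identically zero or nowhere zero; shrink the ball for one index at a
time. Let $h$ be a bump on such a ball in $O$.

Apply Proposition~\ref{prop:key} to $\gamma_j$ with $\pi=h|\lambda_j|$, for each
$\lambda_j$ that is not zero, and add. The terms containing $V_n$ cancel, so
\[
 \sum_j\int h|\lambda_j|\,\cE_{n,\theta}(\gamma_j)\,\dd\vol
 \ge4\int h\sum_j\lambda_j\kappa_{\gamma_j}\,\dd\vol-o(1).
\]
Divide by $\int h\sum_j|\lambda_j|\,\dd\vol$ and let $n\to\infty$. Then let the
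ball shrink to $\theta_0$.
\end{proof}

\subsection{Random perturbations of a Gaussian measure}

The means of the one-dimensional marginals of a measure depend linearly on the
direction. A perturbation of size $a$ by a fixed polynomial therefore cannot
cancel a nonlinear function $\kappa$. We add a centered random perturbation of
size $a^{1/2}$, whose variance affects coverage at order $a$.

Identify each tangent space with Euclidean $\R^p$ by means of $g^{1/2}$. Call a
function of a unit vector $v$ and a real number $z$ \emph{realizable} if it is a
finite sum
\[
 F(v,z)=\sum_{k\ge1}h_k(v)H_{k-1}(z),
\]
where $h_k$ is a homogeneous polynomial of degree $k$. These are the moment
conditions for the Radon transform \cite{Helgason}. Define the polynomial
$F^\sharp=\phi_p^{-1}\sum_kh_k(-\partial)\phi_p$. Taking Fourier transforms shows
that the marginal of $F^\sharp\phi_p$ in direction $v$ is $\sum_kh_k(v)H_k\phi$.
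Thus $\int F^\sharp\phi_p=0$, and
\begin{equation}\label{eq:radon}
 \int_{\ip{v,y}\le z}F^\sharp(y)\phi_p(y)\,\dd y=-\phi(z)F(v,z).
\end{equation}

Put $P_k=2zH_{k-1}-H_k$. This polynomial is monic of degree $k$ and has the
parity of $k$. In particular, $P_1=z$ and $P_2=z^2+1$. For any polynomial $S$,
Gaussian integration by parts gives
\begin{equation}\label{eq:hermite}
 zS-\tfrac12S'=\sum_{k\ge1}\frac{\E[S(N)P_k(N)]}{2(k-1)!}\,H_{k-1}.
\end{equation}

\begin{lemma}\label{lem:moment}
Let $0<\lambda<1/2$, let $d\ge3$ be odd, and let $M\ge1$. There are finitely many
polynomials $B_l$ in the span of $\{H_k:k\ge M\}$ such that $S=\sum_lB_l^2$
satisfies
\[
 \E[SP_1]=\lambda,\qquad\E[SP_2]=1,\qquad
 \E[SP_k]=0\quad(k=3,5,\dots,d),
\]
where all polynomials are evaluated at $N$.
\end{lemma}

\begin{proof}
Define a linear functional $\Lambda$ on polynomials of degree at most $d+1$ by
$\Lambda1=1/2$, $\Lambda P_1=\lambda$, $\Lambda P_2=1$, and $\Lambda P_k=0$ for odd
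$k\ge3$. The values $\Lambda P_4,\dots,\Lambda P_{d+1}$ remain to be chosen. Since
$\Lambda z^2=1/2$ and $\lambda<1/2$, the Hankel matrix
$(\Lambda z^{i+j})_{0\le i,j\le1}$ is positive definite. The value $\Lambda P_{2r}$
enters $(\Lambda z^{i+j})_{0\le i,j\le r}$ only in the last diagonal entry, with
coefficient one. Choosing these values successively large makes all the Hankel
matrices positive definite. A nonnegative polynomial in one variable is a sum of
squares. Hence $\Lambda Q>0$ for every nonzero $Q\ge0$ of degree at most $d+1$.

Let $\mathcal K$ be the convex cone generated by the vectors
$(\E[B^2P_k])_{k=1}^{d+1}$, with $B$ in the stated span. It suffices to show that
$(\Lambda P_k)_k\in\mathcal K$. If not, separation gives a nonzero
$Q=\sum_kq_kP_k$ with $\Lambda Q\le0$ and $\E[B^2Q]\ge0$ for all such $B$.

Since $\Lambda Q\le0$, the polynomial $Q$ is negative on some interval. Choose a
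nonzero bounded function $B_0$ supported there and orthogonal to
$H_0,\dots,H_{M-1}$. Polynomials are dense in $L^2((1+z^{d+1})\phi)$. Approximate
$B_0$ in this space, and remove the Hermite components of degree below $M$,
which tend to zero. The resulting polynomials $B$ satisfy
$\E[B^2Q]\to\E[B_0^2Q]<0$. This is a contradiction.
\end{proof}

The next argument is the one behind Reznick's theorem on positive forms
\cite{Reznick}.

\begin{lemma}\label{lem:sphere}
Let $\xi_\theta$ be odd polynomials of degree at most $d$, smooth in $\theta$ on a
compact set, with $|\xi_\theta|<1$ on the unit sphere. For some odd $M\ge d$, there
is a random homogeneous polynomial $r_\theta$ of degree $M$ with
$\E r_\theta(v)^2=1-\xi_\theta(v)^2$ for $|v|=1$. Its coefficients and their
$\theta$-derivatives are bounded.
\end{lemma}

\begin{proof}
Let $\omega$ be uniform on the sphere. Put $m_M=\E\omega_1^{2M}$ and
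$(T_Mw)(v)=m_M^{-1}\E[w(\omega)\ip{\omega,v}^{2M}]$. By the Funk--Hecke formula,
$T_M$ preserves the finite-dimensional space of even polynomials of degree at
most $2d$ on the sphere. Its kernel concentrates at $\pm v$, so $T_M$ tends to
the identity on this space. For large odd $M$, the function
$w_\theta=T_M^{-1}(1-\xi_\theta^2)$ is therefore uniformly positive. Take
$r_\theta(v)=\{w_\theta(\omega)/m_M\}^{1/2}\ip{\omega,v}^M$.
\end{proof}

\subsection{Attainment of the bound}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(ii)]
\emph{Step 1: the residual curvature.} We find a smooth vector field $V$ and a
smooth field $\chi_\theta$ of odd polynomials such that, near $\overline U$,
\begin{equation}\label{eq:residual}
 \kappa_\gamma+\ip{V,\nu_\gamma}=\chi(\nu_\gamma)\quad(\gamma\in\cF),\qquad
 4\sup_{|v|=1}|\chi(v)|<e .
\end{equation}
These conditions are convex in $(V,\chi)$. By a finite partition of unity, it is
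enough to satisfy them near each $\theta_1\in\overline U$. Choose $V$ with
$4\sup_\gamma|\kappa_\gamma+\ip{V,\nu_\gamma}|<e$ at $\theta_1$.

For linear functionals, \eqref{eq:linear} defines $\chi$, and every unit vector
is a normal. For a finite family with normals $\nu_j$, the points $\pm\nu_j$ are
distinct. So at $\theta_1$ some odd continuous function on the sphere takes the
required values and has supremum norm below $e/4$. Approximate it by an odd
polynomial. For $\theta$ near $\theta_1$, restore the exact values by adding small
multiples of
\[
 \ip{v,\nu_j}\prod_{i\ne j}\frac{|v|^2-\ip{v,\nu_i}^2}{1-\ip{\nu_j,\nu_i}^2}.
\]
This proves \eqref{eq:residual}. Multiplying terms by powers of $|v|^2$, we may
take $\chi$ homogeneous of odd degree $d\ge3$.

\emph{Step 2: the perturbations.} Choose $\lambda<1/2$ so close to $1/2$ that
$\xi=2\chi/(\lambda e)$ satisfies $|\xi|<1$ on the sphere, on a compact
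neighborhood of $\overline U$. Take $r$ and $M$ from Lemma~\ref{lem:sphere}, and
then $B_l$ and $S$ from Lemma~\ref{lem:moment}. Superscripts $+$ and $-$ denote
even and odd parts in $z$. Let $\varepsilon_l,\varepsilon_l'$ be independent fair
signs, independent of $r$, and put
\[
 A(v,z)=\sqrt e\,\sum_l\Bigl[\varepsilon_l\{B_l^-(z)+\xi(v)B_l^+(z)\}
 +\varepsilon_l'\,r(v)B_l^+(z)\Bigr].
\]
For even $k$, the coefficient of $H_{k-1}$ is constant on the sphere. For odd
$k$, it vanishes unless $k>M$, and it is then a combination of $\xi$ and $r$. So
$A$ is realizable. Averaging over the auxiliary variables gives
\[
 \E A=0,\qquad\Sigma(v,z):=\E A(v,z)^2=e\{S^+(z)+\xi(v)S^-(z)\}.
\]

Next, define
\[
 D(v,z)=z\Sigma-\tfrac12\partial_z\Sigma-\chi(v)+\ip{V,v}.
\]
We read off its coefficients from \eqref{eq:hermite} and
Lemma~\ref{lem:moment}. For $k=1$ the coefficient is
$\frac12e\lambda\xi-\chi+\ip{V,v}=\ip{V,v}$. For even $k$ it is constant on the
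sphere, and for $k=2$ it equals $e/2$. For $k=3,5,\dots,d$ it is zero. For odd
$k>d$ it is a multiple of $\xi$. So $D$ is realizable. By \eqref{eq:residual},
\begin{equation}\label{eq:cancel}
 \tfrac12\partial_z\Sigma-z\Sigma+D+\kappa_\gamma=0
 \qquad\text{at }v=\nu_\gamma,\ \gamma\in\cF .
\end{equation}

\emph{Step 3: the measure.} Put
$\widehat y=a^{-1}g(\widehat\theta_n)^{1/2}(\vartheta-\widehat\theta_n)$, and define
\begin{equation}\label{eq:construction}
 \mu_n(\dd\vartheta)\propto
 \bigl\{1+a^{1/2}A^\sharp_{\widehat\theta_n}(\widehat y)
 +aD^\sharp_{\widehat\theta_n}(\widehat y)\bigr\}
 \mathbf 1\{|\widehat y|\le\log n\}\,J_n(\dd\vartheta).
\end{equation}
The factor in braces is positive for large $n$. For smaller $n$, or if
$\widehat\theta_n$ lies outside the neighborhood in Step~2, put $\mu_n=J_n$.

In the adapted chart, $\widehat y$ equals $y+O_*(a)$ up to a rotation that takes
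the first axis to $\nu_\gamma$. We suppress this rotation. By
Lemma~\ref{lem:laplace} with $\pi=1$, outside a set of negligible mass the
density of $y$ under $\mu_n$ is
\begin{equation}\label{eq:newdensity}
 \phi_p(y)\{1+aP(y)+a^{1/2}A_\theta^\sharp(y)+aD_\theta^\sharp(y)+O_*(a^{3/2})\}.
\end{equation}
Hence $\mu_n$ is regular. The polynomial $A^\sharp$ has no Hermite component of
degree at most two. So
\[
 \mu_n(u_1^2)=J_n(u_1^2)+a\{e+2\zeta_1\ip{V,\nu_\gamma}\}+O_*(a^{3/2}).
\]
By \eqref{eq:postrisk}, $\cE_{n,\theta}(\gamma)\to e(\theta)$.

\emph{Step 4: coverage.} Write $A(z)$ and $D(z)$ for the values at
$v=\nu_\gamma(\theta)$, and put
\[
 F(z)=\Phi(z)-\phi(z)\{a^{1/2}A(z)+aD(z)\}.
\]
Combine \eqref{eq:newdensity}, \eqref{eq:radon} and \eqref{eq:rank}, and use
$Z_n=-\zeta_1+O_*(a)$. This gives
\begin{equation}\label{eq:newrank}
 \mu_n(\gamma\le\gamma(\theta))=F(Z_n)+O_*(a^{3/2}).
\end{equation}

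The random function $F$ is independent of $Z_n$ and is increasing on
$[-\log n,\log n]$. For $|z|\le\frac12\log n$, the solution there of
$F(z')=\Phi(z)$ is $z'=z+a^{1/2}A(z)+O_*(a)$. Substituting it into the
definition of $F$ gives
\[
 \Phi(z')=\Phi(z)+a^{1/2}\phi A+a\phi\,(AA'-zA^2+D)+O_*(a^{3/2}),
\]
where the functions on the right are evaluated at $z$. By \eqref{eq:lawZ}, given
the auxiliary variables, the probability of $\{F(Z_n)\le\Phi(z)\}$ is
$\Phi(z')+a\kappa_\gamma\phi(z)+O(n^{-3/4+\epsilon})$. Now average over these
variables. The term of order $a^{1/2}$ vanishes because $\E A=0$. The term of
order $a$ vanishes by \eqref{eq:cancel}. Thus
\[
 P_\theta\{F(Z_n)\le\alpha\}=\alpha+O(n^{-3/4+\epsilon})
\]
for $|z_\alpha|\le\frac12\log n$, and by monotonicity for all $\alpha$. Together
with \eqref{eq:newrank} and \eqref{eq:sandwich}, this completes the proof.
\end{proof}

\section{Proofs of the remaining results}\label{sec:remaining}

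\begin{proof}[Proof of Theorem~\ref{thm:diffusion}]
Write $\mu=\mu_n^V$, and let $B$ be a small Euclidean ball of fixed radius about
$\theta$. On $B$, the Euclidean inner product of $\vartheta-\theta$ with the
coordinate drift of \eqref{eq:diffusion} is at most
$-\frac n4|\vartheta-\theta|^2+O_*(\sqrt n)|\vartheta-\theta|$. Let
$w=|\vartheta-\theta|^{2k}$ on $B$, extended smoothly to a function that is
constant near $\partial\Theta$. Young's inequality gives
$L_nw\le-c_knw+O_*(n^{1-k})$ on $B$, with $c_k>0$. Also $L_nw=O_*(n)$ everywhere.
Since $\mu(L_nw)=0$ and $\mu(B^c)$ is negligible,
\begin{equation}\label{eq:moments}
 \mu(|\vartheta-\theta|^{2k})=O_*(n^{-k}),\qquad k\ge1 .
\end{equation}

Let $\Pi_n$ be the posterior for
$\pi(\vartheta)=\exp\ip{V(\theta),\vartheta-\theta}_{g(\theta)}$. The field
$W=V-\nabla\log\pi$ vanishes at $\theta$. We compare $\mu$ and $\Pi_n$ through
their relative Fisher information, as in \cite{BKS}. Put $h=\dd\mu/\dd\Pi_n$.
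Stationarity says that the flux $e^{\ell_n}\pi(\nabla h-hW)$ is divergence-free
and tangent to $\partial\Theta$. Testing against $\log h$ gives
$\mu(|\nabla\log h|^2)=\mu(\ip{W,\nabla\log h})$. Hence
\[
 4\,\Pi_n(|\nabla\sqrt h|^2)=\mu(|\nabla\log h|^2)\le\mu(|W|^2)=O_*(n^{-1}).
\]

With overwhelming probability, the Lebesgue density of $\Pi_n(\cdot\mid B)$ is
$cn$-strongly log-concave on the convex set $B$. By the Brascamp--Lieb
inequality \cite{BL}, this measure satisfies a Poincar\'e inequality with
constant $O(1/n)$. So the variance of $\sqrt h$ under it is $O_*(n^{-2})$. Both
$\mu(B^c)$ and $\Pi_n(B^c)$ are negligible. It follows that
$\Pi_n((\sqrt h-1)^2)=O_*(n^{-2})$, and thus
\[
 \|\mu-\Pi_n\|_{\mathrm{TV}}=O_*(n^{-1}).
\]

By \eqref{eq:moments} and Lemma~\ref{lem:laplace}, both measures give negligible
mass to $\{|\vartheta-\theta|>n^{\epsilon}a\}$, for every $\epsilon>0$. Their
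moments of $a^{-1}(\vartheta-\theta)$ and of $u_1$ therefore differ by
$O_*(n^{-1})$. All the claims now follow from Lemmas~\ref{lem:laplace}
and~\ref{lem:WP} and from \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
Assume (a). Near a point of $\overline U$, choose $\gamma_1,\dots,\gamma_r\in\cF$
whose normals form a basis of the span, and choose a smooth local $V$ solving
their $r$ equations. For any $\gamma\in\cF$, apply Theorem~\ref{thm:cost}(i) to
$\{\gamma_1,\dots,\gamma_r,\gamma\}$. At each nearby point of $U$, it shows that
these $r+1$ equations are consistent. Since $\nu_\gamma$ is a combination of the
other normals, $V$ also solves the equation for $\gamma$. A partition of unity
gives (b).

Assume (b). Use \eqref{eq:construction} with $A=0$ and $D=\ip{V,v}$. Then
\eqref{eq:cancel} holds with $\Sigma=0$, so Steps~3 and~4 apply with $e=0$ and
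give (a). The last assertion follows from Theorem~\ref{thm:diffusion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tangent}]
Use the chart adapted to $\gamma_1$ at $\theta_0$, and let $\theta(s)$ be the
point with coordinates $(s,0,\dots,0)$. After increasing transformations, we may
assume that $\gamma_1=x^1$ and that $\gamma_2(\theta(s))=s$ for small $s$. Then
$\gamma_2-\gamma_1=Q(x)+O(|x|^3)$, where $Q$ is a quadratic form with $Q_{11}=0$.
By \eqref{eq:kappa},
$2\operatorname{tr}Q=\kappa_{\gamma_2}(\theta_0)-\kappa_{\gamma_1}(\theta_0)\ne0$.

Suppose that both coverage errors are $o(a)$. Integrating over $\alpha$ gives
$P_\theta\{\gamma_j(\theta)\le\gamma_j(\vartheta)\}=\frac12+o(a)$. Let $L(t)$ be the
likelihood ratio of $\theta(at)$ to $\theta_0$, and put
$v_j=\gamma_j(\vartheta)/a$. Let $h\ge0$ be a nonzero smooth function supported
in $(-1,1)$. Subtract the two identities at $\theta=\theta(at)$, and integrate
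against $h(t)$. This gives
\[
 \E_{\theta_0}I_n\to0,\qquad I_n:=a^{-1}\int_{v_1}^{v_2}h(t)L(t)\,\dd t .
\]

By regularity, $(\zeta,u-\zeta)$ converges in law to a pair of independent
standard normal vectors. Also $\log L(t)-t\zeta_1+t^2/2\to0$ in probability,
uniformly for $|t|\le1$. Using the same letters for the limits, $I_n$ converges
in law to
\[
 I=Q(u)\,h(u_1)\exp(u_1\zeta_1-u_1^2/2).
\]
Here $(u_2,\dots,u_p)$ has law $N(0,2I)$ and is independent of $(u_1,\zeta_1)$. So
$\E I$ is a positive multiple of $\operatorname{tr}Q$, and is not zero.

To reach a contradiction, it remains to prove uniform integrability. We have
$|v_2-v_1|/a\le W_n:=c\,n|\vartheta-\theta_0|^2$ for a constant $c$, and
$\sup|hL|\le\int|(hL)'|$. For any events $E_n$, a change of measure gives
\[
 \E_{\theta_0}[|I_n|;E_n]\le\int_{-1}^1
 \E_{\theta(at)}\bigl[W_n\,|h'(t)+h(t)(\log L)'(t)|;E_n\bigr]\dd t .
\]
The variable inside the expectation has bounded second moment under
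$P_{\theta(at)}$. If $P_{\theta_0}(E_n)\to0$, the right side tends to zero by
contiguity and the Cauchy--Schwarz inequality. Hence
$\E_{\theta_0}I_n\to\E I\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reflect}]
Use the adapted chart with $\pi=1$, and put $K=\nabla^2\gamma(\theta)/\sigma$. By
\eqref{eq:kappa}, $\sum_{j\ge2}K_{jj}=\kappa_\gamma$. For $|y|\le3\log n$, we have
$\log_{\widehat\theta_n}\vartheta=ay+O_*(a^2)$. Taylor's formula along geodesics
through $\widehat\theta_n$ gives
\[
 \check y:=\frac{\check\gamma-\gamma(\theta)}{a\sigma}-\zeta_1
 =y_1-aK[y,y]+O_*(a^2).
\]
Let $z=O_*(a)$. On $\{|y|\le3\log n\}$, the event $\{\check y\le z\}$ lies between
two events of the form
$\{y_1\le z+a\sum_{i,j\ge2}K_{ij}y_iy_j+O_*(a^2)\}$. By \eqref{eq:density},
\begin{align*}
 J_n(\check y\le z)&=\tfrac12+\phi(0)\{z-aC(0)+a\kappa_\gamma\}+O_*(a^2),\\
 J_n(y_1\le z)&=\tfrac12+\phi(0)\{z-aC(0)\}+O_*(a^2).
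\end{align*}
Therefore
\[
 q_n^{\check\gamma}(\tfrac12)-q_n^\gamma(\tfrac12)
 =-a^2\sigma\kappa_\gamma+O_*(a^3).
\]

The event $\{\gamma(\theta)\le\widetilde q_n^{\,\gamma}(\alpha)\}$ is thus
$\{c\le q_n^\gamma(\alpha)\}$, where
$c=\gamma(\theta)+a^2\sigma\kappa_\gamma+O_*(a^3)$ does not depend on $\alpha$. By
\eqref{eq:density}, $J_n(\gamma\le c)=\Phi(Z_n+a\kappa_\gamma)+O_*(a^2)$. The first
claim follows from \eqref{eq:lawZ} and \eqref{eq:sandwich}.

The risk in the second claim equals
$a^2\sigma^2\E_\theta J_n\bigl((u_1-a\kappa_\gamma+O_*(a^2))^2\bigr)$. Since
$\E_\theta J_n(u_1)=O(a)$, the claim follows from \eqref{eq:postrisk}.
\end{proof}

\appendix
\section{A Criterion for Localization}\label{app:loc}

\begin{proposition}
Suppose [A1] holds, and put
$\mathcal D_\theta(\vartheta)=\E_\theta\log(p_\theta/p_\vartheta)$. Suppose that,
for each $\theta\in\overline U$, the function $\mathcal D_\theta$ has no critical
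point in $\Theta$ other than $\theta$, and that $\mathbf n(\mathcal D_\theta)\ge0$
on $\partial\Theta$. Then [A3]$(V)$ holds for every smooth $V$.
\end{proposition}

\begin{proof}
Let $w=\exp(\sqrt n\,\mathcal D_\theta)$. Since $\mathbf n(w)\ge0$, It\^o's formula
for the stationary process gives $\mu_n^V(L_nw)\ge0$. Since
$\nabla\ell_n=-n\nabla\mathcal D_\theta+O_*(\sqrt n)$,
\[
 L_nw=\tfrac12w\{-n^{3/2}|\nabla\mathcal D_\theta|^2+O_*(n)\}.
\]
Given $r>0$, choose $c>0$ and $r'<r$ so that $\mathcal D_\theta\ge2c$ for
$|\vartheta-\theta|>r$ and $\mathcal D_\theta\le c$ for $|\vartheta-\theta|\le r'$.
With overwhelming probability, $L_nw\le-w$ outside the smaller ball and
$L_nw\le n^2e^{c\sqrt n}$ inside it. Hence
$\mu_n^V(|\vartheta-\theta|>r)\le n^2e^{-c\sqrt n}$.
\end{proof}

In a full exponential family parametrized by its mean,
$\nabla\mathcal D_\theta(\vartheta)=\vartheta-\theta$. This field vanishes only at
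$\theta$ and points outward on the boundary of the convex set $\Theta$, so the
criterion applies.

\end{document}
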